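# Complexity and approximability of integer network flow with fractional supplies and regional imbalance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When supplies are fractional, every integer flow leaves some nodes imbalanced. We partition the nodes into regions and bound the total imbalance of each region separately. For half-integral supplies the minimum cost problem is solvable in polynomial time, and it contains weighted non-bipartite matching. If integer supplies are mixed with supplies of any one fractional part other than 1/2, even feasibility is strongly NP-hard. For arbitrary rational supplies and no flow costs, the largest regional imbalance can be approximated within a factor of 4/3, and no smaller factor is possible unless P = NP. With arbitrary costs, a flow of at most the optimal cost that meets every bound within a factor of 7/5 is found in polynomial time.

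*Keywords:* Network flow; Fractional supplies; Regional imbalance; Matching; Approximation algorithms

## 1. Introduction

This paper is about how the imbalance of an integer flow is distributed over a network with fractional supplies. Hochbaum, Levin and Rao [5] introduced BI-MCNF, the problem of finding a cheapest integer flow whose total imbalance is at most a given bound. They reduced the case of integer supplies to a standard minimum cost network flow problem (MCNF). They also proved the general case NP-hard by a reduction from subset-sum, and solved it with $2^\kappa$ flow computations when $\kappa$ supplies are fractional.

A single bound allows all of the imbalance to fall on one part of the network. We ask what happens when every region has its own bound.

Formally, let $G=(V,A)$ be a directed graph with integer capacity bounds $l_{ij}\le u_{ij}$, rational costs $c_{ij}$ and rational supplies $b(i)$. A *flow* is an integer vector $x$ with $l\le x\le u$. We write $\partial x(i)$ for the outflow minus the inflow at node $i$. The *imbalance* of a set $R\subseteq V$ is
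$$\operatorname{imb}_x(R)=\sum_{i\in R}|\partial x(i)-b(i)|.$$
We are given a partition $\mathcal R$ of $V$ into *regions*, with a rational bound $B_R\ge0$ for each region. The *regionally bounded imbalance* problem is
$$\text{(RBI-MCNF)}\qquad \min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}\ :\ x\text{ is a flow},\ \ \operatorname{imb}_x(R)\le B_R\ \ \forall R\in\mathcal R\Big\}.$$
A node that must be balanced exactly is a singleton region with bound 0. BI-MCNF is the case $\mathcal R=\{V\}$.

Our main result is that, **when flow costs are ignored, the best factor within which the regional bounds can be met in polynomial time is exactly 4/3**, unless P = NP (Theorems 3.1 and 3.4). If the flow must also cost no more than the optimum, we obtain the factor 7/5. This improves to the best possible 4/3 when all supplies have denominator at most 4 (Theorem 3.7).

We also determine which fractional parts permit an exact solution. For half-integral supplies RBI-MCNF is polynomial, even if regions may be nested (Theorem 2.3). Allowing any other fractional part alongside the integers makes it strongly NP-hard. Unlike the one-region problem, the problem with integer supplies has no network flow formulation of polynomial size, because it contains non-bipartite matching (Theorem 2.4).

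We have not found this problem in the literature. Besides [5], the closest model is that of Shioura [10], who minimizes an M-convex function over one $\ell_1$ ball with an integer center. Frank and Murota [4] study integer flows that are fair with respect to individual arcs.

The closest techniques come from scheduling. Our hardness proof adapts a reduction of Lenstra, Shmoys and Tardos [6], and one step of our algorithm is the rounding of Shmoys and Tardos [11]. Strengthening such a relaxation by limits on the number of large items is also a known device, see e.g. [2]. Bérczi et al. [1] recently gave a rounding theorem with additive error for general matroid bases. Additive guarantees, however, yield a ratio of 4/3 only for large bounds, and for scheduling the arguments of [6] leave a gap between 3/2 and 2.

Two facts close the gap in our problem. First, when there are no costs, one minimum cut fixes in advance the direction in which each node deviates. Second, a node that is cheap to round the wrong way has a supply close to a half-integer, so it consumes part of its region's bound in every solution.

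**Paper overview.** Subsection 1.1 describes the min-max version of the problem. Section 2 gives the algorithm for half-integral supplies and the connection to matching. Subsection 3.1 proves hardness, and subsection 3.2 presents the approximation algorithms.

**Notation.** Let $\rho(i)$ be an integer nearest to $b(i)$, and let $\theta_i=|b(i)-\rho(i)|\le 1/2$. Every flow has imbalance at least $\Theta_R=\sum_{i\in R}\theta_i$ in region $R$. We put $\beta_R=B_R-\Theta_R$ and assume $\beta_R\ge0$, since otherwise the instance is infeasible. For a vector $z$ and an index set $F$ we write $z(F)=\sum_{q\in F}z_q$. Finally, $a^+=\max\{a,0\}$.

### 1.1. The min-max regional imbalance problem

Suppose that indivisible units, such as seats or staff positions, are sent through a capacitated network to sites with fractional entitlements. See [7] for flow models of seat allocation. If the sites belong to administrative regions, each region will judge the outcome by the total deviation of its own sites.

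The *min-max regional imbalance problem* asks for a flow that minimizes $\max_{R\in\mathcal R}\operatorname{imb}_x(R)$. There are no costs. Some singleton regions, such as depots and transshipment nodes, may be required to have imbalance 0. Corollary 3.5 settles the approximability of this problem.

## 2. Solving RBI-MCNF with half-integral supplies in polynomial time

We describe $\partial x(i)$ by a walk in unit *steps* starting from $\rho(i)$. Node $i$ has the following types of steps.

- A *heavy up* step and a *heavy down* step. Each has weight 1 and may be used any number of times.
- If $\theta_i>0$, a *light* step, directed from $\rho(i)$ towards $b(i)$. It has weight $1-2\theta_i$ and may be used once.

Let $Q_i$ be the set of types at node $i$, and let $Q_R=\bigcup_{i\in R}Q_i$. Type $q$ has weight $w_q$ and direction $\sigma_q$, which is $+1$ for up and $-1$ for down. The variable $s_q$ counts the steps of type $q$, and $w_R(s)=\sum_{q\in Q_R}w_qs_q$. Consider the system
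$$\partial x(i)-\sum_{q\in Q_i}\sigma_qs_q=\rho(i)\qquad\forall i\in V, \tag{2.1a}$$
$$l\le x\le u,\qquad s\ge0,\qquad s_q\le1\ \text{ for every light }q. \tag{2.1b}$$

**Lemma 2.1.** *Every integer solution of (2.1) satisfies $\operatorname{imb}_x(R)\le\Theta_R+w_R(s)$ for all $R\subseteq V$. Every flow $x$ extends to an integer solution that attains equality for all $R$ and uses, at each node $i$, only steps directed from $\rho(i)$ towards $\partial x(i)$.*

**Proof.** The walk starts at distance $\theta_i$ from $b(i)$. If the light step is used, take it first. It brings the distance to $1-\theta_i=\theta_i+(1-2\theta_i)$. Each heavy step then adds at most 1, which proves the inequality.

For equality, walk directly from $\rho(i)$ to $\partial x(i)$, beginning with the light step if it points in that direction. Every heavy step of this walk moves away from $b(i)$ and adds exactly 1. □

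We call the vector $s$ of the direct walk the *canonical* vector of $x$.

**Lemma 2.2.** *Let $\mathcal F$ be a laminar family of sets of types that covers all heavy types, and let $m_F\ge 0$ be an integer for each $F\in\mathcal F$. In polynomial time one can find a minimum cost integer solution of (2.1) with $s(F)\le m_F$ for all $F\in\mathcal F$, or decide that none exists.*

**Proof.** For $F\in\mathcal F$, let $\operatorname{ch}(F)$ consist of the maximal members of $\mathcal F$ properly contained in $F$. Let $F^\circ$ be the set of types in $F$ that lie in none of these members. Introduce variables $y_F$ and the constraints
$$y_F-\sum_{F'\in\operatorname{ch}(F)}y_{F'}-s(F^\circ)=0,\qquad 0\le y_F\le m_F\qquad\forall F\in\mathcal F. \tag{2.2}$$
They say precisely that $y_F=s(F)\le m_F$.

Every variable is bounded and appears in at most two of the equations in (2.1a) and (2.2), with coefficients $\pm1$. Edmonds and Johnson [3] showed that an integer program $\min\{\gamma z: Mz=d,\ z'\le z\le z''\}$ with integer constraint data is a weighted matching problem whenever the absolute values in each column of $M$ sum to at most 2. Such programs are solvable in polynomial time; see also [9, Chapter 36]. □

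Now suppose that all supplies are half-integral. Then every light step has weight 0. By Lemma 2.1, the bound of region $R$ amounts to using at most $\lfloor\beta_R\rfloor$ heavy steps at the nodes of $R$. If the regions form a laminar family, so do their sets of heavy types. Lemma 2.2 therefore gives the following theorem.

**Theorem 2.3.** *RBI-MCNF with half-integral supplies is solvable in polynomial time. This remains true if $\mathcal R$ is any laminar family covering $V$.*

We next show that the use of matching cannot be avoided.

**Theorem 2.4.** *Minimum weight perfect matching in general graphs reduces to RBI-MCNF with integer supplies, regions of at most two nodes, and bounds in $\{0,1\}$. There are such instances with $O(n^2)$ nodes and arcs for which every linear extended formulation of the convex hull of the feasible flows has $2^{\Omega(n)}$ inequalities.*

**Proof.** Let $\Gamma$ be an undirected graph with edge weights $\gamma_e$. Each vertex of $\Gamma$ becomes a node with supply $-1$, forming a singleton region with bound 0. For each edge $e=vv'$, create a region $\{e^1,e^2\}$ with supplies $b(e^1)=0$, $b(e^2)=1$ and bound 1. Add arcs $(e^1,v)$ and $(e^2,v')$ with capacity bounds 0 and 1, and denote their flows by $\xi_e^1$ and $\xi_e^2$.

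The imbalance of $\{e^1,e^2\}$ is $\xi^1_e+1-\xi^2_e$, so its constraint reads $\xi^1_e\le\xi^2_e$. Hence the equation $\sum_e(\xi^2_e-\xi^1_e)=0$ defines a face of the convex hull of the feasible flows. Each vertex of $\Gamma$ receives exactly one unit, so the flows on this face are exactly the perfect matchings of $\Gamma$. The cost
$$\sum_e\gamma_e\xi_e^1+L\sum_e(\xi_e^2-\xi_e^1),\qquad L>\sum_e|\gamma_e|,$$
selects a minimum weight perfect matching whenever one exists.

An extended formulation of a polytope gives one for each of its faces without additional inequalities. The last claim thus follows from the theorem of Rothvoss [8] that, for even $n$, the perfect matching polytope of $K_n$ has extension complexity $2^{\Omega(n)}$. □

## 3. RBI-MCNF with arbitrary supplies

### 3.1. RBI-MCNF is strongly NP-hard

We use the NP-complete 3-dimensional matching problem. Its input consists of disjoint sets $W_1,W_2,W_3$ of size $n$ and a collection of triples in $W_1\times W_2\times W_3$. The question is whether some $n$ triples cover all elements. We may assume that each element $v$ lies in $\deg(v)\ge1$ triples.

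**Theorem 3.1.** *Fix a rational $\theta\in(0,1)$ with $\theta\ne1/2$. Deciding feasibility of RBI-MCNF is strongly NP-complete, even if every supply has fractional part 0 or $\theta$, the network is a forest with unit capacities, and all regions have three nodes and the same bound. For $\theta=1/4$ it is NP-hard to distinguish min-max regional imbalance at most $3/2$ from at least $2$.*

**Proof.** Membership in NP is clear. Reversing all arcs and negating all supplies replaces $\theta$ by $1-\theta$, so assume $\theta<1/2$. Put
$$a=1-2\theta,\qquad B=2\theta+\max\{1,2a\},\qquad B'=2\theta+1+a.$$
Since $0<a<1$, we have $B<B'<B+1$. Every region gets the bound $B$.

Each element $v$ becomes a node. Its supply is $-1$ if $v\in W_1\cup W_2$, and $1-\deg(v)$ if $v\in W_3$. Its region consists of $v$ and two isolated nodes. The isolated nodes have supplies $\theta$ and $\theta+1$ if $a\le1/2$, and both have supply $\theta-1$ otherwise. In either case they contribute exactly $B$ to the imbalance.

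Each triple $e=(v_1,v_2,v_3)$ becomes a region $\{e^1,e^2,e^3\}$ with supplies $\theta,\theta,0$. For $k=1,2,3$, add an arc $(e^k,v_k)$ with flow $\xi_e^k\in\{0,1\}$. The imbalance of this region is
$$2\theta+a(\xi_e^1+\xi_e^2)+\xi_e^3 .$$

Suppose that $n$ triples cover all elements. Set $\xi_e=(1,1,0)$ for these triples and $\xi_e=(0,0,1)$ for all others. Every element node is then balanced, and every region has imbalance at most $B$.

Conversely, suppose that a flow has imbalance less than $B'$ in every region. The imbalance at an element node is an integer smaller than $B'-B<1$, so it is 0. Thus each element of $W_3$ lies in exactly one triple with $\xi_e^3=0$, and there are $n$ such triples. Any other triple has $\xi^1_e=\xi^2_e=0$, since its imbalance would otherwise be at least $B'$. Each element of $W_1\cup W_2$ receives a unit of flow, so the $n$ triples cover these elements too.

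For $\theta=1/4$ we have $B=3/2$ and $B'=2$. □

### 3.2. Approximation algorithms for RBI-MCNF

We replace the bound on the weight of the steps in a region by bounds on their number. Regard the copies of a heavy type as distinct steps. Call a set $T$ of steps at the nodes of $R$ *affordable* if its total weight $w(T)$ is at most $\beta_R$.

For $t\in(0,1]$, let $Q_R(t)=\{q\in Q_R:w_q\ge t\}$. Let $m_R(t)$ be the largest size of an affordable set whose steps all have weight at least $t$. It is computed by taking the lightest eligible steps first, and one division gives the number of heavy steps. The *threshold constraints* are
$$s(Q_R(t))\le m_R(t)\qquad\forall R\in\mathcal R,\ t\in(0,1]. \tag{3.1}$$
By Lemma 2.1, the canonical vector of every feasible flow satisfies them.

For each $R$, the sets $Q_R(t)$ form a chain with at most $|R|+1$ distinct members, and $m_R(t)$ depends only on the member. Since the regions are disjoint, these chains together form a laminar family $\mathcal F$, which covers all heavy types. We will also use the identity
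$$w_R(s)=\int_0^1s(Q_R(t))\,dt. \tag{3.2}$$

#### 3.2.1. Regions with small bounds

**Lemma 3.2.** *If $B_R<3$, then every integer solution of (2.1) and (3.1) satisfies $\operatorname{imb}_x(R)\le\frac43B_R$.*

**Proof.** We omit the subscript $R$. Let $p_1\ge\dots\ge p_K$ be the positive weights of the steps that $s$ uses in the region, listed with multiplicity. Put $E=\sum_jp_j-\beta$. By Lemma 2.1 the imbalance is at most $B+E$, so it suffices to prove $6E\le2B$. We may assume $E>0$.

By (3.1) with $t=p_j$, there is an affordable set $T_j$ of exactly $j$ steps, each of weight at least $p_j$. Hence
$$p_1\le\min\{1,\beta\}\qquad\text{and}\qquad p_j\le\beta/j\quad\text{for all } j. \tag{3.3}$$

The quantity $1-w_q$ is 0 for a heavy step and $2\theta_i$ for the light step at $i$. So any two affordable sets $T,T'$ satisfy $|T\cup T'|-w(T\cup T')\le2\Theta$. Adding $w(T)+w(T')\le2\beta$ gives
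$$|T\cup T'|+w(T\cap T')\le2B. \tag{3.4}$$

Let $T=T_K$, and list its weights as $\tau_1\ge\dots\ge\tau_K$. Since $\sum_jp_j>\beta\ge w(T)$, there is a largest index $k$ with $p_k>\tau_k$. We have $k<K$ because $\tau_K\ge p_K$. Only the first $k-1$ steps of $T$ can belong to $T_k$, so $T_k\not\subseteq T$. Now (3.4) gives $2B\ge K+1$. As $B<3$, it follows that $2\le K\le4$.

Two cases follow at once from (3.3). If $K=2$, then $E\le p_1-\beta/2\le1/2$, so $6E\le3\le2B$. If $K=3$ and $2B\ge5$, then $E\le p_1-\beta/6\le5/6$, so again $6E\le2B$.

In all remaining cases $K\in\{3,4\}$ and $2B<K+2$. By (3.4), each $T_j$ then has at most one step outside $T$. Consequently $p_j\le\tau_{j-1}$ for $j\ge2$, and $T_k\cap T$ consists of exactly the first $k-1$ steps of $T$. Define
$$h=\tau_1+\dots+\tau_{k-1},\qquad \eta=\tau_k+\beta-w(T)\ \ge\ \tau_k .$$
We claim that
$$E\le p_1-\eta,\qquad h\ge\beta-(K-k+1)\eta,\qquad 2B\ge K+1+h. \tag{3.5}$$
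The first inequality follows by using $p_j\le\tau_{j-1}$ for $2\le j\le k$ and $p_j\le\tau_j$ for $j>k$. The second follows from $h\ge w(T)-(K-k+1)\tau_k$ and $w(T)\le\beta$. The third is (3.4) applied to $T$ and $T_k$. We finish with (3.3) and (3.5).

- If $k=1$, then $h=0$, so $\eta\ge\beta/K\ge p_1/K$. Hence $6E\le6-6/K\le K+1\le2B$.
- If $K=4$ and $k\ge2$, then $2B\ge5+\beta-3\eta\ge6p_1-6\eta\ge6E$.
- If $K=3$ and $k=2$, then $p_2\le\beta/2$ and $p_3\le\tau_3\le\eta$ give the further bound $E\le p_1-\beta/2+\eta$. Therefore
$$6E\le4(p_1-\eta)+2(p_1-\beta/2+\eta)=6p_1-\beta-2\eta\le4+\beta-2\eta\le2B.\qquad\square$$

#### 3.2.2. The case without costs

For a region with $B_R\ge3$, it suffices to exceed the bound by at most one unit. Rounding the up steps and the down steps separately would lose a unit for each direction. The next lemma allows us to round them together.

**Lemma 3.3.** *In polynomial time one can find a set $S\subseteq V$ with the following property. For every flow $x$ there is a flow $x'$ whose imbalance at each node is at most that of $x$, and such that*

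(a) *$x'_{ij}=u_{ij}$ on arcs leaving $S$, and $x'_{ij}=l_{ij}$ on arcs entering $S$;*

(b) *$\partial x'(i)\le\rho(i)$ for $i\in S$, and $\partial x'(i)\ge\rho(i)$ for $i\notin S$.*

**Proof.** Let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs leaving and entering $U\subseteq V$, and put
$$f(U)=\sum_{i\in U}\rho(i)-u(\delta^+(U))+l(\delta^-(U)).$$
Choose $S$ to maximize $f$. This is a minimum cut problem, because $f(U)=\sum_{i\in U}(\rho(i)-\partial l(i))-(u-l)(\delta^+(U))$. For every flow $x'$ and every set $U$,
$$f(U)\le\sum_{i\in U}\big(\rho(i)-\partial x'(i)\big)\le\sum_{i\in V}\big(\rho(i)-\partial x'(i)\big)^+ . \tag{3.6}$$
Both inequalities are tight if and only if (a) and (b) hold with $U$ in place of $S$.

Starting from $x$, call a node *short* if $\partial x(i)<\rho(i)$ and *long* if $\partial x(i)>\rho(i)$. While the residual network has a path from a short node to a long node, send one unit along it. This moves $\partial x$ towards $\rho$ at both ends of the path. Hence no node's imbalance increases, and the process terminates with some flow $x'$.

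Let $U$ be the set of nodes reachable from short nodes in the residual network of $x'$. It contains all short nodes and no long node, and no residual arc leaves it. So (3.6) is tight for $U$. Since $f(S)\ge f(U)$, it is also tight for $S$. □

The algorithm has three stages.

1. Compute $S$. Fix the flow on the arcs between $S$ and $V\setminus S$ as in (a). Fix $s_q=0$ for all up steps at nodes of $S$ and all down steps at nodes of $V\setminus S$.
2. With these variables fixed, solve the linear system consisting of (2.1), the threshold constraints written in the form (2.2), and $w_R(s)\le\beta_R$ for all $R\in\mathcal R$. If it has no solution, report infeasibility. Otherwise let $(\bar x,\bar s,\bar y)$ be a solution, possibly fractional.
3. Delete the constraints $w_R(s)\le\beta_R$, and replace each upper bound $m_F$ by $\lceil\bar y_F\rceil$. Return the flow $x$ of an integer solution of the resulting system.

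**Theorem 3.4.** *For arbitrary rational supplies and any partition $\mathcal R$, this algorithm runs in polynomial time. It either correctly reports that no feasible flow exists, or returns a flow $x$ with*
$$\operatorname{imb}_x(R)\le\tfrac43B_R\quad\text{and}\quad\operatorname{imb}_x(R)<B_R+1\qquad\forall R\in\mathcal R .$$
*No guarantee is made on the cost of $x$.*

**Proof.** If a feasible flow exists, Lemma 3.3 gives one that satisfies (a) and (b). This flow and its canonical vector solve the system of stage 2. A report of infeasibility is therefore correct.

Consider the equations of stage 3 after the fixed variables have been substituted, and multiply (2.1a) by $-1$ for every $i\notin S$.

- Each remaining arc has both ends on the same side of the cut, so its column has one $+1$ and one $-1$.
- Each remaining $s_q$ has coefficient $+1$ in its node equation and $-1$ in at most one equation of (2.2).
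- Each $y_F$ has coefficient $+1$ in its own equation and $-1$ in at most one other.

Stage 3 is thus a standard network flow system with integer data. It has the solution $(\bar x,\bar s,\bar y)$, so an integer solution $(x,s,y)$ exists and can be found in polynomial time. By (3.2),
$$w_R(s)\le\int_0^1\big\lceil\bar s(Q_R(t))\big\rceil\,dt<w_R(\bar s)+1\le\beta_R+1 .$$
Lemma 2.1 now gives $\operatorname{imb}_x(R)<B_R+1$, which is at most $\frac43B_R$ when $B_R\ge3$.

Finally, $\lceil\bar y_F\rceil\le m_F$ because $m_F$ is an integer. So $s$ satisfies (3.1), and Lemma 3.2 covers the regions with $B_R<3$. □

**Corollary 3.5.** *The min-max regional imbalance problem has a polynomial time 4/3-approximation algorithm. Unless P = NP, no polynomial time algorithm has a smaller ratio, even for quarter-integral supplies and regions of three nodes.*

**Proof.** Let $D$ be the least common denominator of the supplies. The optimum is a multiple of $1/D$ of polynomial bit length. Give a common bound $B$ to all regions that are not required to be balanced. The algorithm returns a flow whenever $B$ is at least the optimum.

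Binary search over the multiples of $1/D$ finds a value $B$ at which a flow is returned, such that either $B=0$ or infeasibility is reported at $B-1/D$. Then $B$ is at most the optimum, and the returned flow has value at most $\frac43B$. The lower bound is Theorem 3.1 with $\theta=1/4$. □

#### 3.2.3. The case of arbitrary costs

The augmentations in Lemma 3.3 may increase the cost, so we can no longer use that lemma. Instead we minimize the cost over the integer solutions of (2.1) and (3.1), using Lemma 2.2. This is a relaxation of RBI-MCNF, so the resulting flow costs no more than any feasible flow. It remains to bound its imbalance when $B_R$ is not small.

For a piecewise constant function $\mu:(0,1]\to[1,\infty)$, define
$$g(a)=\int_0^a\big(1-a\mu(t)\big)^+dt .$$

**Lemma 3.6.** *Let $\alpha=\int_0^1\mu(t)\,dt$. Suppose that $g(a)\le(\alpha-1)(1-a)/2$ whenever $a$ is the weight of a light step in $R$. Then every integer solution of (2.1) and (3.1) satisfies $\operatorname{imb}_x(R)\le\alpha B_R$.*

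**Proof.** Let $T$ be an affordable set that attains $m_R(t)$. Write $|T|=\mu(t)w(T)+\sum_{q\in T}(1-w_q\mu(t))$. The terms for heavy steps are nonpositive, so
$$m_R(t)\le\mu(t)\beta_R+\sum_{q\in Q_R(t),\ q\text{ light}}\big(1-w_q\mu(t)\big)^+ .$$
Integrate over $t$, and use (3.1) and (3.2). The light step at node $i$ has $(1-w_q)/2=\theta_i$, and therefore
$$w_R(s)\le\alpha\beta_R+\sum_{q\in Q_R,\ q\text{ light}}g(w_q)\le\alpha\beta_R+(\alpha-1)\Theta_R .$$
By Lemma 2.1, $\operatorname{imb}_x(R)\le\alpha(\beta_R+\Theta_R)=\alpha B_R$. □

We apply the lemma twice. First let $\mu$ take the values $9/5$, $6/5$ and $1$ on the intervals $(0,2/5]$, $(2/5,4/5]$ and $(4/5,1]$, respectively. Then $\alpha=7/5$, and direct integration gives the following.

| Range of $a$ | $(1-a)/5-g(a)$ |
|---|---|
| $[0,\ 2/5]$ | $\frac15(1-3a)^2$ |
| $[2/5,\ 5/9]$ | $\frac65\left(a-\frac25\right)^2+\frac1{125}$ |
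| $[5/9,\ 4/5]$ | $\frac65\left(a-\frac7{10}\right)^2+\frac3{250}$ |
| $[4/5,\ 5/6]$ | $(1-a)^2-\frac25\left(1-\frac65a\right)\ \ge\ \frac1{36}-\frac2{125}$ |
| $[5/6,\ 1]$ | $(1-a)^2$ |

All entries are nonnegative, so the lemma applies to every region.

Second, suppose that all supplies in $R$ have denominator at most 4. The light weights then lie in $\{0,1/3,1/2\}$. Let $\mu=2$ on $(0,1/3]$ and $\mu=1$ elsewhere, so that $\alpha=4/3$. We have $g(0)=0$, $g(1/3)=1/9$ and $g(1/2)=1/12$, and each of these is at most the corresponding value of $(1-a)/6$. Together with Lemma 3.2, this proves our last result.

**Theorem 3.7.** *For arbitrary rational supplies and costs and any partition $\mathcal R$, a polynomial time algorithm either correctly reports that RBI-MCNF is infeasible, or returns a flow $x$ that costs no more than any feasible flow and satisfies $\operatorname{imb}_x(R)\le\frac75B_R$ for all $R\in\mathcal R$. Moreover, $\operatorname{imb}_x(R)\le\frac43B_R$ in every region that has $B_R<3$ or whose supplies all have denominator at most 4.*

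By Theorem 3.1, the factor 4/3 is best possible for both of these special classes unless P = NP. For general supplies with costs we have not determined the best factor, which lies between 4/3 and 7/5.

The threshold constraints alone cannot give 4/3 in that setting. Take a region of five nodes, each with supply $3/10$, and bound $7/2$. Constraints (3.1) permit three light steps together with two heavy ones. This gives imbalance $47/10$, which is $47/35>4/3$ times the bound.
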